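# Rank-and-Clip Bandit: Minimax Regret under Compatibility for Any Number of Arms and Any Finite $\ell_p$ Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse linear contextual bandits model sequential decisions in which only $s_0$ of $d$ covariates affect the reward. Let $\phi_1$ be the compatibility constant of the average context and put $D=s_0/\phi_1^2$. For contexts in the Euclidean unit ball, Kim and Paik (2019) bound the regret by $O((D\sqrt T+D^2)\log(dT))$, provided that the noise level $R$ is $O((\log T/T)^{1/4})$. We allow any noise level and contexts in the unit $\ell_p$ ball for any $2\le p<\infty$. With $N$ arms, our algorithm has regret

$$\tilde O\big(R\sqrt{\kappa T}+D^{p/2}\big),\qquad \kappa=\min\big\{s_0N,\ (DN)^{p/(p+2)},\ D^{p/2}\big\},$$

where the hidden logarithmic factor involves neither $d$ nor $N$. For long horizons, we prove that the leading term is minimax optimal up to this factor for every $p$ and $N$. For $p=2$ the additive term is optimal as well, and under the assumptions of Kim and Paik the rate in $T$ falls from $T^{1/2}$ to $T^{1/4}$. With many arms, the algorithm also attains the optimal trade-off for unknown $D$.

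## 1 Introduction

In a multi-armed bandit problem, a learner repeatedly chooses one of $N$ arms and sees the reward of that arm only. In the linear contextual version, each arm comes with a vector in $\mathbb R^d$, and its mean reward is a linear function of this vector. Standard methods have regret polynomial in $d$ (Auer, 2002; Chu et al., 2011; Abbasi-Yadkori et al., 2011). This is costly in recommendation and advertising, where both the arms and the covariates are numerous.

Sparsity alone does not remove the cost. At constant noise level it gives regret $\tilde O(\sqrt{s_0dT})$ (Abbasi-Yadkori et al., 2012) or $\tilde O(\sqrt{s_0NT})$ (Foster and Rakhlin, 2020). Kim and Paik (2019) avoid polynomial dependence on both $d$ and $N$ by assuming that the average context satisfies a compatibility condition. With $D=s_0/\phi_1^2$, their Theorem 4.1 gives regret $O((D\sqrt T+D^2)\log(dT))$. However, their pseudo-rewards are inversely weighted, and to control the variance they require $R=O((\log T/T)^{1/4})$.

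Later results allow constant noise at the price of a slower rate or further assumptions. Explore-then-commit methods have regret of order $T^{2/3}$ (Hao et al., 2020; Li et al., 2022). Hao et al. show that this rate is unavoidable in high dimension when contexts are bounded only in $\ell_\infty$. Oh et al. (2021) keep the Euclidean bound and obtain $O(RD\sqrt{T\log(dT)}+D^2\log d)$ without knowing $s_0$. They assume relaxed symmetry and, for $N\ge3$, balanced covariance. Wang et al. (2020) treat independently generated arms. Ariu et al. (2022) and Lee et al. (2025) obtain polylogarithmic regret under a margin condition and further distributional assumptions.

We determine the optimal regret when nothing is added to boundedness, i.i.d. contexts and compatibility. For $p=2$ and $T\ge\max\{D^2,R^2D\}$, it is $R\sqrt{\kappa T}+D$ up to a factor $\log^3T$, where

$$\kappa=\begin{cases}s_0N,& N\le D/s_0^2,\\ \sqrt{DN},& D/s_0^2\le N\le D,\\ D,& N\ge D.\end{cases}$$

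For $R\le1$ this covers every horizon at which the bound of Kim and Paik is nontrivial.

Our contributions are the following.

- We prove a high-probability regret bound that holds at every noise level and does not involve $d$. For $p=2$ it is at most $\tilde O(R\sqrt{DT}+D)$ for every $N$. Under the noise condition of Kim and Paik, it is $\tilde O(\sqrt D\,T^{1/4}+D)$.
- We show that $\sqrt T$ regret free of both $d$ and $N$ is attainable for every finite $p$, in contrast with $p=\infty$.
- We prove matching lower bounds in all three regimes of $N$, for every finite $p\ge2$.
- Our algorithm has one tuning parameter. With many arms, varying it traces the optimal trade-off between easy and hard instances.

### 1.1 Related Work

Several of our tools are borrowed. Selecting coordinates by their marginal second moments appears in sparse principal component analysis (Johnstone and Lu, 2009). Inverse gap weighting is due to Abe and Long (1999) and Foster and Rakhlin (2020), and Simchi-Levi and Xu (2022) run it in epochs. Making the design independent of the noise goes back to Auer (2002). Reward-free elliptical exploration with i.i.d. contexts is used by Zanette et al. (2021), Zhang et al. (2021) and Yu and Oh (2026). We also use $\ell_0$-penalized least squares (Birgé and Massart, 2001) and recursive residuals (Brown et al., 1975). Our clipping step resembles the limited translation rule of Efron and Morris (1971).

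The lower bounds combine the multi-task construction of Lattimore and Szepesvári (2020, Theorem 24.3) with the costly informative arms of Hao et al. (2020). Jia et al. (2024) showed for general function classes that an additive term survives as the noise vanishes, and we adapt their safe-arm example. Our trade-off argument follows Lattimore (2015); see also Zhu and Nowak (2022).

## 2 Settings and Assumptions

At each time $t\le T$, where $T\ge2$, the learner sees $b_1(t),\dots,b_N(t)\in\mathbb R^d$, pulls an arm $a(t)$ and observes $r_{a(t)}(t)$. The rewards are $r_i(t)=b_i(t)^\top\beta+\eta_i(t)$. The support $S$ of $\beta$ has size $s_0\ge1$. The gaps and the regret are

$$\Delta_i(t)=\max_{i'}b_{i'}(t)^\top\beta-b_i(t)^\top\beta,\qquad R(T)=\sum_{t=1}^T\Delta_{a(t)}(t).$$

The learner randomizes with a fresh independent seed in each round. Fix $p\in[2,\infty)$ and let $p'=p/(p-1)$.

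**A1. Bounded norms.** $\|b_i(t)\|_p\le1$ and $\|\beta\|_{p'}\le1$.

**A2. I.i.d. contexts.** The tuple $(b_1(t),\dots,b_N(t))$ has a fixed unknown distribution and is independent of everything before time $t$. The arms may depend on each other arbitrarily.

**A3. Compatibility.** Let $\bar b(t)=N^{-1}\sum_ib_i(t)$ and $\Sigma=\mathbb E[\bar b(t)\bar b(t)^\top]$. For some $\phi_1>0$, we have $\|v_S\|_1^2\le s_0\,v^\top\Sigma v/\phi_1^2$ whenever $\|v_{S^c}\|_1\le3\|v_S\|_1$.

**A4. Sub-Gaussian error.** Given the past and the current contexts, each $\eta_i(t)$ is $R$-sub-Gaussian, where $R\ge0$ is known and arbitrary.

For $p=2$ these are the assumptions of Kim and Paik without the restriction on $R$. A1 implies that $\|b_i(t)\|_\infty\le1$, $\|\beta\|_2\le1$ and $\Delta_i(t)\le2$. For $\delta\in(0,1)$ we write

$$D=\frac{s_0}{\phi_1^2},\qquad \kappa=\min\big\{s_0N,(DN)^{p/(p+2)},D^{p/2}\big\},$$

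$$\sigma=\max\{R,T^{-1/2}\},\qquad L=4\log(4T/\delta),\qquad L_N=L+\log N.$$

The letter $C$ denotes a positive constant that depends only on $p$ and may change from line to line.

## 3 Rank-and-Clip Bandit

There are two obstacles.

(a) The pulled contexts need not inherit compatibility, and restoring it by uniform exploration is expensive. In Section 3.1 we instead use A3 only to order the coordinates.

(b) In the resulting order, the parameter may be dense among the first coordinates and very sparse among the later ones. These parts call for different estimators, which we combine in Section 3.2.

The tuning parameter is an exploration budget $A\ge2$. Put $J=\lceil\log_2A\rceil$, $M=2^J$ and $z_T=\lceil8AL\rceil$.

### 3.1 Ranking the coordinates

From the first $z_T$ rounds, compute

$$\hat q_c=\frac1{Nz_T}\sum_{t\le z_T}\sum_{i\le N}b_{ic}(t)^2,\qquad c=1,\dots,d.$$

Let $\operatorname{rank}(c)$ be the position of $c$ when these numbers are sorted in decreasing order.

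**Lemma 3.1.** *Under A1–A3, $D\ge s_0^{1+2/p}$. If $A\ge(2D)^{p/2}$, then with probability at least $1-s_0e^{-L}$,*

$$\sum_{c\in S}\operatorname{rank}(c)^{2/p}\le2D.\tag{1}$$

In particular $\phi_1^2\le1/s_0$ when $p=2$, so $\phi_1$ cannot be treated as an absolute constant.

Let $x_i(t)\in\mathbb R^M$ list the $M$ top-ranked coordinates of $b_i(t)$ in order, padded with zeros if $d<M$. Let $\theta$ list the same coordinates of $\beta$. Under (1), every coordinate of $S$ has rank at most $M$, so $b_i(t)^\top\beta=x_i(t)^\top\theta$.

Let $E_0=\{0\}$. For $1\le j\le J$, let $E_j\subseteq\mathbb R^M$ be the span of the first $2^j$ coordinates, and let $k_j$ count the nonzero entries of $\theta$ outside the coordinates of $E_{j-1}$. An entry at position $r$ is counted in $k_j$ only if $2^{j-1}\le r$. Hence it contributes at most $4r$ to $\sum_j2^jk_j$, and (1) gives

$$k_j\le\min\{s_0,\ 4D\,2^{-2j/p}\},\qquad \sum_{j=1}^J2^jk_j\le4(2D)^{p/2}.\tag{2}$$

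### 3.2 Blockwise clipped estimator

The remaining rounds are divided into epochs of lengths $n=1,2,4,\dots$. Within an epoch we renumber time as $t=1,\dots,n$ and write $x_t$, $y_t$, $\eta_t$ for the pulled context, its reward and its error. Define

$$V_t=\sigma^2I+\sum_{\tau<t}x_\tau x_\tau^\top,\qquad \ell_{t,j}(x)=\max\{x^\top v:\ v\in E_j,\ \|v\|_{V_t}\le1\},$$

where $\|v\|_V^2=v^\top Vv$. Let $P_{t,j}$ be the $V_t$-orthogonal projection onto $E_j$, and let $Q_{t,j}=P_{t,j}-P_{t,j-1}$. The mean reward splits into blocks as $x^\top\theta=\sum_{j=1}^Jx^\top Q_{t,j}\theta$. We estimate each block in two ways.

First, the ridge estimator $\hat\theta_t=V_t^{-1}\sum_{\tau<t}x_\tau y_\tau$ gives the interval

$$I_{t,j}(x)=\big\{z:\ |z-x^\top Q_{t,j}\hat\theta_t|\le2\sigma\sqrt{L_N}\,\ell_{t,j}(x)\big\}.$$

Second, let $\mathcal V_j$ be the set of vectors in $[-1,1]^M$ whose entries are multiples of $T^{-2}$ and vanish on the coordinates of $E_{j-1}$. With $\mathcal L(v)=\sum_{t\le n}(y_t-x_t^\top v)^2+\sigma^2\|v\|_2^2$, the sparse estimator is

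$$\hat v_j\in\operatorname*{argmin}_{v\in\mathcal V_j}\Big\{\min_{w\in E_{j-1}}\mathcal L(v+w)+19\sigma^2L\|v\|_0\Big\}.\tag{3}$$

The coordinates of $E_{j-1}$ are profiled out in (3), so the error depends on $k_j$ rather than on $s_0$.

We clip each sparse estimate to the corresponding interval. Let $\operatorname{clip}_I(z)$ be the point of $I$ nearest to $z$. For $\mathbf v=(v_1,\dots,v_J)$, put

$$f_{t,\mathbf v}(x)=\operatorname{clip}_{[-1,1]}\Big(\sum_{j=1}^J\operatorname{clip}_{I_{t,j}(x)}\big(x^\top Q_{t,j}v_j\big)\Big),\qquad f^+=\frac1n\sum_{t=1}^nf_{t,\hat{\mathbf v}}.\tag{4}$$

When the interval contains the truth, the error in a block is at most the smaller of the interval length and the sparse error.

### 3.3 Rank-and-Clip Bandit algorithm

Let $f$ be the predictor from the previous epoch. The bonus, the scores and the score gaps are

$$B_t(x)=\min\Big\{1,\ \sum_{j=1}^J\frac M{2^j}\,\ell_{t,j}(x)^2\Big\},$$

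$$U_i(t)=f(x_i(t))+64B_t(x_i(t)),\qquad G_i(t)=\max_{i'}U_{i'}(t)-U_i(t).$$

Set $\rho=ML^2/n$ and fix one arm with the highest score. Every other arm $i$ receives probability $\pi_i(t)=\rho/(N(\rho+G_i(t)))$, and the fixed arm receives the rest. Then

$$\pi_i(t)\ge\frac{\rho}{N(\rho+G_i(t))}\ \text{ for all }i,\qquad \sum_i\pi_i(t)G_i(t)\le\rho.\tag{5}$$

These probabilities do not use the rewards of the current epoch.

> **Algorithm 1: Rank-and-Clip Bandit**
>
> Input parameter: $A$.
>
> 1. Pull arm 1 for $z_T$ rounds. Rank the coordinates and keep the first $M$. Set $f=0$.
> 2. For $n=1,2,4,\dots$, until time $T$:
>    - Reset $V_1=\sigma^2I$.
>    - For $t=1,\dots,n$, observe the contexts, pull $a(t)\sim\pi(t)$ and record $(x_t,y_t)$.
>    - Compute (3) and (4), and replace $f$ by $f^+$.

Step (3) is a subset search, and we do not claim that it takes polynomial time. The *fast variant* of the algorithm sets every $\hat v_j=0$ instead. It uses a number of arithmetic operations polynomial in $T$, $N$ and $d$.

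## 4 Regret analysis

**Theorem 4.1.** *Suppose A1–A4 hold and $A\ge(2D)^{p/2}$. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$R(T)\le CL^3\Big(A+\frac{\sigma^2\kappa T}{A}\Big).\tag{6}$$

*In particular, the choice $A=(2D)^{p/2}+R\sqrt{\kappa T}$ gives*

$$R(T)\le CL^3\big(R\sqrt{\kappa T}+D^{p/2}\big).\tag{7}$$

*The fast variant satisfies (6) with $\kappa$ replaced by $D^{p/2}\log(eN)$.*

The tuning in (7) uses $s_0$ and $\phi_1$, as does the tuning of Kim and Paik. Upper bounds on $s_0$ and $D$ may be substituted. For $p=2$, the untuned choice $A=2\sqrt T$ gives regret at most $CL^3(1+R^2\kappa)\sqrt T$ simultaneously for all $D\le\sqrt T$.

### 4.1 Outline of the proof of Theorem 4.1

Full proofs are in the Supplementary Material. If $z_T\ge T$, then (6) follows from $R(T)\le2T$. We therefore assume $z_T<T$, which gives $M\le T$ and $J\le L$.

In the next three lemmas we fix an epoch of length $n\le T$, condition on the history before it, and assume (1). Let

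$$\Phi_{t,j}(v)=\min_{w\in E_j}\|v-\theta-w\|_{V_t}.$$

This quantity is nondecreasing in $t$ and nonincreasing in $j$. We first control the two estimators separately.

**Lemma 4.2.** *With probability at least $1-6T^2e^{-L}$, for all $t\le n$, $i\le N$ and $1\le j\le J$,*

$$x_i(t)^\top Q_{t,j}\theta\in I_{t,j}(x_i(t)),\qquad \Phi_{n+1,j-1}(\hat v_j)^2\le150\sigma^2Lk_j,\qquad \|\hat v_j\|_0\le75k_j.$$

Up to logarithms, block $j$ can now be charged any one of three amounts:

- $2^j$, using the ridge interval and the bonus;
- $2^jk_j$, using the sparse estimator and the bonus, with no factor $\log N$;
- $Nk_j$, using the sparse estimator and the randomization.

By (2), the cheapest of these is at most of order $\kappa$. The next lemma makes this precise.

**Lemma 4.3.** *With probability at least $1-8T^2e^{-L}$, there are numbers $H_i(t)\ge0$ such that, for all $t\le n$ and $i\le N$,*

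$$|f_{t,\hat{\mathbf v}}(x_i(t))-x_i(t)^\top\theta|\le2B_t(x_i(t))+\frac{C\sigma^2\kappa L}M+H_i(t),$$

*and $\sum_{t,i}\pi_i(t)H_i(t)^2\le C\sigma^2\kappa L^4/N$.*

Arms with large gaps need not be estimated accurately. For $f$ with values in $[-1,1]$, we therefore define

$$\operatorname{err}_t(f)=\max_i\Big\{|f(x_i(t))-x_i(t)^\top\theta|-\frac{\Delta_i(t)}{16}\Big\}\in[0,2].$$

Let $\mathcal E(f)$ be its expectation over a fresh tuple of contexts, with $f$ held fixed. This error contracts from one epoch to the next.

**Lemma 4.4.** *Let $\Gamma_n=L^2(M+\sigma^2\kappa n/M)$. With probability at least $1-11T^2e^{-L}$,*

$$\sum_{t\le n}\Delta_{a(t)}(t)\le5n\,\mathcal E(f)+C\Gamma_n,\qquad n\,\mathcal E(f^+)\le\tfrac14n\,\mathcal E(f)+C\Gamma_n.$$

Summing over the epochs gives Theorem 4.1.

## 5 Lower bounds

Fix $p$, $N$, $d$, $T$ and $R>0$. Let $\mathcal C(s,D)$ be the class of instances that satisfy A1–A4 with $s_0\le s$ and $s_0/\phi_1^2\le D$. For a given algorithm, let $\mathcal R(s,D)$ be the supremum of $\mathbb E[R(T)]$ over this class. In this section $\kappa$ is computed from $s$ and $D$.

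**Theorem 5.1.** *Let $s\ge2$, $N\ge2$, $D\ge64$ and $d\ge D^{p/2}$. Every algorithm satisfies the following.*

*(a) If $T\ge R^2D^{3p/2-2}$, then $\mathcal R(s,D)\ge R\sqrt{\kappa T}/C$.*

*(b) If $p=2$ and $T\ge D^2$, then $\mathcal R(s,D)\ge D/C$.*

*(c) If $N\ge D^{p/2}$, $A\ge R^2D^{p-1}$ and $\mathcal R(1,4)\le A$, then $\mathcal R(s,D)\ge R^2\kappa T/(CA)$.*

Combining (a) and (b) with (7) at $\delta=1/T$ gives the minimax rate.

**Corollary 5.2.** *Let $s$, $N$, $D$ and $d$ be as in Theorem 5.1. Up to a factor $C\log^3T$, the minimax expected regret over $\mathcal C(s,D)$ equals*

- *$R\sqrt{\kappa T}+D$, if $p=2$ and $T\ge\max\{D^2,R^2D\}$;*
- *$R\sqrt{\kappa T}$, if $2\le p<\infty$ and $T\ge\max\{R^2D^{3p/2-2},\,D^p/R^2\}$.*

Part (c) shows that the second term of (6) is necessary with many arms. For example, let $p=2$, $R=1$ and $64\le D\le\min\{N,\sqrt T\}$. An algorithm with regret $O(\sqrt T)$ on $\mathcal C(1,4)$ must have regret $\Omega(D\sqrt T)$ on $\mathcal C(2,D)$. The untuned choice $A=2\sqrt T$ attains both rates up to logarithms.

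## 6 Concluding remarks

When the contexts lie in an $\ell_p$ ball with finite $p$, compatibility restricts where the support can lie, and this information can be read from the contexts alone. Combining it with blockwise clipping gives the minimax regret up to logarithms for any number of arms.

Two questions remain open. Our polynomial-time variant is near-optimal for $N\ge D^{p/2}$, up to a further factor $\sqrt{\log N}$, but the other two regimes use subset search. Also, for $p>2$ we have not determined the minimax regret at horizons shorter than those in Corollary 5.2.

---

# Supplementary Material

We use two elementary facts. First, let $Y_t\in[0,b]$ be adapted to a filtration, and let $\bar Y_t$ be its conditional mean given the preceding $\sigma$-field. For $z>0$, each of

$$\sum_{t\le n}Y_t\le2\sum_{t\le n}\bar Y_t+bz,\qquad \sum_{t\le n}\bar Y_t\le2\sum_{t\le n}Y_t+2bz\tag{S1}$$

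holds with probability at least $1-e^{-z}$. Indeed, $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$. So $\exp(\sum_t(Y_t-2\bar Y_t)/b)$ and $\exp(\sum_t(\bar Y_t/2-Y_t)/b)$ have mean at most one, and Markov's inequality applies.

Second, since $M\le T$ and $e^{-L}\le(4T)^{-4}$,

$$\sum_{v\in\mathcal V_j}e^{-L\|v\|_0}\le(1+2T^2e^{-L})^M\le2.\tag{S2}$$

## A Proof of Lemma 3.1

Let $q_c=\mathbb E[N^{-1}\sum_ib_{ic}(t)^2]$. By Jensen's inequality and A1,

$$\Sigma_{cc}\le q_c,\qquad \sum_cq_c^{p/2}\le1,\qquad \sum_c\hat q_c^{\,p/2}\le1.$$

Applying A3 to a coordinate vector gives $q_c\ge1/D$ for $c\in S$.

Next apply A3 to the vector with entries $\pm1/q_c$ on $S$ and zero elsewhere, and average over independent uniform signs. This gives

$$\Big(\sum_{c\in S}\frac1{q_c}\Big)^2\le D\sum_{c\in S}\frac{\Sigma_{cc}}{q_c^2}\le D\sum_{c\in S}\frac1{q_c},$$

so $\sum_{c\in S}1/q_c\le D$. By the Cauchy–Schwarz and Hölder inequalities, $s_0^2\le D\sum_{c\in S}q_c\le Ds_0^{1-2/p}$. This is the first claim.

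Each $\hat q_c$ is an average of $z_T\ge8DL$ i.i.d. variables in $[0,1]$. For $c\in S$, the multiplicative Chernoff bound gives

$$\mathbb P(\hat q_c<q_c/2)\le e^{-z_Tq_c/8}\le e^{-L}.$$

Also $\operatorname{rank}(c)\,\hat q_c^{\,p/2}\le\sum_{c'}\hat q_{c'}^{\,p/2}\le1$. Outside these $s_0$ events, we therefore have $\operatorname{rank}(c)^{2/p}\le2/q_c$ for all $c\in S$. Summing proves (1). ∎

## B Proof of Lemma 4.2

Condition also on all contexts and seeds of the epoch. They determine $x_1,\dots,x_n$, because the sampling rule ignores the rewards of the epoch. The contexts and seeds after time $t$ are independent of everything up to time $t$. Hence $\eta_t$ remains $\sigma$-sub-Gaussian given $\eta_1,\dots,\eta_{t-1}$ under this conditioning. For every $u\in\mathbb R^n$ determined by the conditioning and every $z>0$, it follows that

$$\mathbb P\big(|u^\top\eta|>\sigma\sqrt{2z}\,\|u\|_2\big)\le2e^{-z}.\tag{S3}$$

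**Ridge intervals.** Fix $t$, $j$ and $x=x_i(t)$, and put $w=V_t^{-1}Q_{t,j}^\top x$. Since $Q_{t,j}$ is a $V_t$-orthogonal projection with range in $E_j$,

$$\|w\|_{V_t}=\max_{\|v\|_{V_t}\le1}x^\top Q_{t,j}v\le\ell_{t,j}(x).$$

Moreover,

$$x^\top Q_{t,j}(\hat\theta_t-\theta)=\sum_{\tau<t}(w^\top x_\tau)\eta_\tau-\sigma^2w^\top\theta.$$

Here $\sum_{\tau<t}(w^\top x_\tau)^2\le\|w\|_{V_t}^2$ and $\sigma^2|w^\top\theta|\le\sigma\|w\|_{V_t}$. By (S3), except with probability $2e^{-L}/N$,

$$|x^\top Q_{t,j}(\hat\theta_t-\theta)|\le\sigma(\sqrt{2L_N}+1)\,\ell_{t,j}(x)\le2\sigma\sqrt{L_N}\,\ell_{t,j}(x).$$

The total failure probability over $t,i,j$ is at most $2nJe^{-L}$.

**Sparse estimators.** Fix $j$. Let $X$ be the matrix with rows $x_1^\top,\dots,x_n^\top$ followed by the rows of $\sigma I$. Let $\xi=(\eta,-\sigma\theta)$. Then $X^\top X=V_{n+1}$ and $\mathcal L(v)=\|\xi-X(v-\theta)\|_2^2$.

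Let $\Pi$ be the Euclidean projection onto $(XE_{j-1})^\perp$, and put $u(v)=\Pi X(v-\theta)$. Then $\|u(v)\|_2=\Phi_{n+1,j-1}(v)$. Up to the additive constant $\|\Pi\xi\|_2^2$, the criterion in (3) equals

$$F(v)=\|u(v)\|_2^2-2\xi^\top u(v)+19\sigma^2L\|v\|_0.$$

Write $r(v)=\|v\|_0+k_j$. If $r(v)=0$, then $u(v)=0$. Otherwise apply (S3) to the first $n$ entries of $u(v)$ with $z=2Lr(v)\ge L+L\|v\|_0$, and use $\|\sigma\theta\|_2\le\sigma$ for the other entries. By (S2), except with probability $4e^{-L}$, every $v\in\mathcal V_j$ satisfies

$$2|\xi^\top u(v)|\le6\sigma\sqrt{Lr(v)}\,\|u(v)\|_2\le\tfrac12\|u(v)\|_2^2+18\sigma^2Lr(v).$$

Obtain $v^*\in\mathcal V_j$ from $\theta$ by zeroing the coordinates of $E_{j-1}$ and rounding the others toward zero. Then $\|v^*\|_0\le k_j$. Since $\|x_t\|_\infty\le1$, $k_j\le T$ and $\sigma^2\ge1/T$,

$$\|u(v^*)\|_2^2\le nk_j^2T^{-4}+\sigma^2k_jT^{-4}\le\sigma^2k_j.$$

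Consequently,

$$\tfrac12\|u(\hat v_j)\|_2^2+\sigma^2L\|\hat v_j\|_0-18\sigma^2Lk_j\le F(\hat v_j)\le F(v^*)\le57\sigma^2Lk_j,$$

which gives both claims on $\hat v_j$. The total failure probability is at most $(2nJ+4J)e^{-L}\le6T^2e^{-L}$. ∎

## C Proof of Lemma 4.3

Let $\zeta_{t,j}(x;v)=x^\top Q_{t,j}(v-\theta)$. We first prove two deterministic bounds:

$$|\zeta_{t,j}(x;v)|\le\ell_{t,j}(x)\,\Phi_{n+1,j-1}(v),\tag{S4}$$

$$\sum_{t\le n}\mathbf 1\{B_t(x_t)<1\}\,\zeta_{t,j}(x_t;v)^2\le8\,\Phi_{n+1,j-1}(v)^2.\tag{S5}$$

The vector $Q_{t,j}(v-\theta)$ lies in $E_j$, and its $V_t$-norm is at most $\Phi_{t,j-1}(v)\le\Phi_{n+1,j-1}(v)$. This proves (S4).

For (S5), put $h_{t,l}=x_t^\top(I-P_{t,l})(v-\theta)$ for $0\le l\le J$. By orthogonality,

$$\Phi_{t+1,l}(v)^2-\Phi_{t,l}(v)^2=\min_{w\in E_l}\big\{\|w\|_{V_t}^2+(h_{t,l}-x_t^\top w)^2\big\}=\frac{h_{t,l}^2}{1+\ell_{t,l}(x_t)^2}.$$

If $B_t(x_t)<1$, then $\ell_{t,l}(x_t)\le1$ for every $l$. Telescoping gives

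$$\sum_t\mathbf 1\{B_t(x_t)<1\}\,h_{t,l}^2\le2\,\Phi_{n+1,l}(v)^2.$$

Since $\zeta_{t,j}(x_t;v)=h_{t,j-1}-h_{t,j}$, inequality (S5) follows.

**Decomposition of the error.** Define

$$\varepsilon_{t,j}(x;v)=\mathbf 1\{B_t(x)<1\}\min\big\{4\sigma\sqrt{L_N}\,\ell_{t,j}(x),\ |\zeta_{t,j}(x;v)|\big\}.$$

On the event of Lemma 4.2, every $x=x_i(t)$ satisfies

$$|f_{t,\hat{\mathbf v}}(x)-x^\top\theta|\le2\cdot\mathbf 1\{B_t(x)=1\}+\sum_{j=1}^J\varepsilon_{t,j}(x;\hat v_j).\tag{S6}$$

By (S4), $\varepsilon_{t,j}(x;\hat v_j)^2\le\sigma^2\alpha_j\ell_{t,j}(x)^2$, where $\alpha_j=\min\{16L_N,150Lk_j\}$.

We divide the blocks into two sets $\mathcal J_1$ and $\mathcal J_2$ such that

$$\sum_{j\in\mathcal J_1}2^j\alpha_j\le C\kappa L,\qquad Nk_j\le4\kappa\ \text{ for }j\in\mathcal J_2.\tag{S7}$$

- If $\kappa=D^{p/2}$, put every block in $\mathcal J_1$. Then (S7) follows from the second part of (2).
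- Otherwise $N<D^{p/2}\le T$, so $L_N\le2L$. Let $\mathcal J_1=\{j:2^j\le\kappa\}$, for which the sum in (S7) is at most $64\kappa L$. For the other blocks, (2) gives $Nk_j\le\min\{s_0N,4DN\kappa^{-2/p}\}$. This is at most $4\kappa$, whether $\kappa=s_0N$ or $\kappa=(DN)^{p/(p+2)}$.

**Blocks in $\mathcal J_1$.** If $B_t(x)<1$, the Cauchy–Schwarz inequality gives

$$\sum_{j\in\mathcal J_1}\varepsilon_{t,j}(x;\hat v_j)\le\sigma\Big(\sum_{j\in\mathcal J_1}2^j\alpha_j\Big)^{1/2}\Big(\frac{B_t(x)}M\Big)^{1/2}\le B_t(x)+\frac{C\sigma^2\kappa L}M.$$

Together with (S6), this proves the first claim with $H_i(t)=\sum_{j\in\mathcal J_2}\varepsilon_{t,j}(x_i(t);\hat v_j)$.

**Blocks in $\mathcal J_2$.** Fix $j\in\mathcal J_2$ and $v\in\mathcal V_j$. The variable $\varepsilon_{t,j}(x_t;v)^2$ lies in $[0,32\sigma^2L]$. Its mean given the past and the current contexts is $\sum_i\pi_i(t)\varepsilon_{t,j}(x_i(t);v)^2$.

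Apply (S1) with $z=L(1+\|v\|_0)$, take a union bound by (S2), and use (S5). Except with probability $2Je^{-L}$, for all such $j$ and $v$,

$$\sum_{t,i}\pi_i(t)\,\varepsilon_{t,j}(x_i(t);v)^2\le16\,\Phi_{n+1,j-1}(v)^2+64\sigma^2L^2(1+\|v\|_0).$$

Take $v=\hat v_j$. If $k_j\ge1$, the right side is at most $C\sigma^2L^2k_j$ by Lemma 4.2. If $k_j=0$, the left side is zero by (S4) and Lemma 4.2. The Cauchy–Schwarz inequality and (S7) now give

$$\sum_{t,i}\pi_i(t)H_i(t)^2\le J\sum_{j\in\mathcal J_2}C\sigma^2L^2k_j\le\frac{C\sigma^2\kappa L^4}N.\qquad∎$$

## D Proof of Lemma 4.4

**Total bonus.** Passing from $V_t$ to $V_{t+1}$ multiplies the determinant of the leading $2^j\times2^j$ submatrix by $1+\ell_{t,j}(x_t)^2$. The diagonal entries of $V_{n+1}$ are at most $\sigma^2+n$. Using Hadamard's inequality and $\min\{1,y\}\le2\log(1+y)$, as in the elliptical potential lemma of Abbasi-Yadkori et al. (2011), we get

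$$\sum_t\min\{1,\ell_{t,j}(x_t)^2\}\le2^{j+1}\log(1+n/\sigma^2)\le2^jL.$$

Since $M/2^j\ge1$, we have $B_t(x)\le\sum_j(M/2^j)\min\{1,\ell_{t,j}(x)^2\}$. Therefore

$$\sum_tB_t(x_t)\le ML^2.\tag{S8}$$

**Regret.** The quantity $f(x_i(t))+64B_t(x_i(t))+G_i(t)$ is the same for all $i$. With $a=a(t)$, the definition of $\operatorname{err}_t$ gives

$$f(x_a(t))-f(x_i(t))\le2\operatorname{err}_t(f)+\tfrac{17}{16}\Delta_i(t)-\tfrac{15}{16}\Delta_a(t).$$

Put $Z_t=2\operatorname{err}_t(f)+64B_t(x_t)+G_{a(t)}(t)$. Then every $i$ satisfies

$$64B_t(x_i(t))+G_i(t)+\tfrac{15}{16}\Delta_{a(t)}(t)\le Z_t+\tfrac{17}{16}\Delta_i(t).\tag{S9}$$

Apply (S1) with $z=L$ twice. The variable $\operatorname{err}_t(f)\in[0,2]$ has conditional mean $\mathcal E(f)$. The variable $G_{a(t)}(t)\in[0,66]$ has conditional mean at most $\rho$, by (5). Using (S8) and $n\rho=ML^2$, we obtain, except with probability $2e^{-L}$,

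$$\sum_tZ_t\le4n\,\mathcal E(f)+CML^2.\tag{S10}$$

Taking $i$ to be an optimal arm in (S9) gives $\Delta_{a(t)}(t)\le\frac{16}{15}Z_t$. This proves the first claim.

**Contraction.** By the arithmetic–geometric mean inequality and (5),

$$H_i(t)\le\frac{\rho+G_i(t)}{32}+\frac{8H_i(t)^2}{\rho+G_i(t)}\le\frac{\rho+G_i(t)}{32}+\frac{8N}\rho\,\pi_i(t)H_i(t)^2.$$

By (S9),

$$2B_t(x_i(t))+\frac{G_i(t)}{32}\le\frac{Z_t}{32}+\frac{\Delta_i(t)}{16}.$$

On the event of Lemma 4.3, these two inequalities give

$$\operatorname{err}_t(f_{t,\hat{\mathbf v}})\le\frac{Z_t+\rho}{32}+\frac{C\sigma^2\kappa L}M+\frac{8N}\rho\sum_i\pi_i(t)H_i(t)^2.$$

Sum over $t$, and use (S10), Lemma 4.3 and $\rho=ML^2/n$:

$$\sum_t\operatorname{err}_t(f_{t,\hat{\mathbf v}})\le\tfrac18n\,\mathcal E(f)+C\Gamma_n.\tag{S11}$$

For each fixed $\mathbf v\in\prod_j\mathcal V_j$, the function $f_{t,\mathbf v}$ is determined before the contexts at time $t$ are drawn. By A2, $\operatorname{err}_t(f_{t,\mathbf v})$ has conditional mean $\mathcal E(f_{t,\mathbf v})$. There are at most $(2T^2+1)^{MJ}\le e^{ML^2}$ tuples $\mathbf v$. By (S1) with $z=2ML^2$, except with probability $e^{-L}$, all of them satisfy

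$$\sum_t\mathcal E(f_{t,\mathbf v})\le2\sum_t\operatorname{err}_t(f_{t,\mathbf v})+8ML^2.$$

The functional $\mathcal E$ is convex, so $n\,\mathcal E(f^+)\le\sum_t\mathcal E(f_{t,\hat{\mathbf v}})$. The second claim now follows from (S11). The total failure probability is at most $(8T^2+3)e^{-L}\le11T^2e^{-L}$. ∎

## E Proof of Theorem 4.1

Let the last epoch run to completion, with fresh contexts and zero errors after time $T$. This can only increase the regret. The epoch lengths $n_l=2^{l-1}$ are each at most $T$ and sum to at most $2T$. There are at most $\min\{L,T\}$ epochs.

Since $s_0\le D\le T$, inequality (1) and the conclusions of Lemma 4.4 for all epochs hold together, except with probability $(T+11T^3)e^{-L}\le\delta$.

Let $f_l$ be the predictor used in epoch $l$, and put $u_l=n_l\mathcal E(f_l)$. Then $u_1\le2$ and $u_{l+1}\le u_l/2+C\Gamma_{n_l}$. Hence $\sum_lu_l\le4+C\sum_l\Gamma_{n_l}$, and

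$$R(T)\le2z_T+\sum_l(5u_l+C\Gamma_{n_l})\le C\Big(ML^3+\frac{\sigma^2\kappa TL^2}M\Big).$$

Since $A\le M<2A$, this proves (6). For (7), note that $\sigma^2\le R^2+1/T$ and $\kappa\le A$, so $\sigma^2\kappa T/A\le R^2\kappa T/A+1$.

For the fast variant, only the ridge part of Lemma 4.2 is needed. If $k_j=0$, then $\theta\in E_{j-1}$, so $\zeta_{t,j}(x;0)=0$. In Section C we may therefore put every block in $\mathcal J_1$ and take $\alpha_j=16L_N\mathbf 1\{k_j\ge1\}$. By (2),

$$\sum_j2^j\alpha_j\le CLD^{p/2}\log(eN).$$

Thus Lemma 4.3 holds with $H_i(t)=0$ and with $D^{p/2}\log(eN)$ in place of $\kappa$. The rest of the proof of (6) is unchanged. ∎

## F Proof of Theorem 5.1

Suppose that $\Sigma\succeq\operatorname{diag}(\lambda)$ with $\lambda\ge0$ and $\sum_{c\in S}1/\lambda_c\le D$. By the Cauchy–Schwarz inequality, $\|v_S\|_1^2\le D\,v^\top\Sigma v$ for all $v$. So A3 holds with $s_0/\phi_1^2=D$. We verify A3 in this way below.

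### A construction for (a) and (c)

Put $W=(D/32)^{p/2}\ge2$. Take integers $1\le k\le s-1$ and $2\le K\le N$ such that $m=kK$ satisfies

$$k^{p/2}m\le W.\tag{S12}$$

We use distinct coordinate vectors $e_0$ and $e_{g,i}$, for $g\le k$ and $i\le K$. Each round has one of three types.

1. With probability $1/2$, a group $g$ is drawn uniformly. The arms have contexts $e_{g,1},\dots,e_{g,K}$, repeated as needed.
2. With probability $1/4$, arm 1 has context $e_0$. All other arms share a context $u$ whose entries are independent and uniform on $\{\pm m^{-1/p}\}$ at the $m$ coordinates $(g,i)$, and zero elsewhere.
3. With probability $1/4$, all arms have context $e_0$.

The errors are independent $\mathcal N(0,R^2)$. For $\omega\in\{0,\dots,K\}^k$ and $0<\gamma\le k^{-1/p'}/8$, let

$$\beta^\omega=\tfrac14e_0+\gamma\sum_{g:\,\omega_g\ne0}e_{g,\omega_g}.$$

A1 holds. Types 2 and 3 allow $\lambda_0=1/4$ and $\lambda_{g,i}=m^{-2/p}/16$. By (S12), $4+16km^{2/p}\le4+D/2\le D$, so every $\beta^\omega$ gives an instance in $\mathcal C(s,D)$. By Hölder's inequality, $|u^\top\beta^\omega|\le1/8$. Hence pulling $u$ costs regret at least $1/8$.

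Fix $g$ and all entries of $\omega$ other than $\omega_g$. Let $\mathbb P_i$ be the law of the interaction when $\omega_g=i$. Let $n_i$ count the pulls of $e_{g,i}$, and let $n_u$ count the pulls of $u$ in rounds of type 2. The chain rule for relative entropy gives

$$\frac1K\sum_{i=1}^K\operatorname{KL}(\mathbb P_0,\mathbb P_i)=\frac{\gamma^2}{2R^2}\Big(\frac1K\sum_{i=1}^K\mathbb E_0n_i+m^{-2/p}\,\mathbb E_0n_u\Big).\tag{S13}$$

Suppose that (S13) is at most $1/8$ for every $g$ and every choice of the other entries. By the Pinsker and Jensen inequalities, the total variation distance between $\mathbb P_0$ and $\mathbb P_i$, averaged over $i$, is at most $1/4$.

Let $\psi_{t,i}$ be the probability, given the history, that the learner pulls $e_{g,i}$ at time $t$ if group $g$ is offered. Since $\sum_i\psi_{t,i}\le1$,

$$\frac1K\sum_{i=1}^K\mathbb E_i\psi_{t,i}\le\frac1K+\frac14\le\frac34.$$

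Average over the other entries of $\omega$, and sum over $t$ and $g$. Under the supposition on (S13), we conclude:

**(∗)** For $\omega$ uniform on $\{1,\dots,K\}^k$, the expected number of type 1 rounds in which the learner misses the optimal context is at least $T/8$.

### Part (a)

Choose

$$K=\min\{N,\lfloor W\rfloor\},\qquad k=\min\big\{s-1,\lfloor(W/K)^{2/(p+2)}\rfloor\big\},\qquad\gamma=\tfrac18R\sqrt{m/T}.$$

Then (S12) holds. If $K=N$, then $m\ge\frac12\min\{sN,(DN/32)^{p/(p+2)}\}$. Otherwise $m\ge W/2$. In both cases $m\ge\kappa/C$.

Since $2/p'\le p/2\le3p/2-2$, inequality (S12) gives $R^2mk^{2/p'}\le R^2D^{p/2}\le T$. Thus $\gamma\le k^{-1/p'}/8$, as required.

We may assume $\mathcal R(s,D)\le R\sqrt{mT}/16$, since otherwise (a) holds. Each pull of $u$ costs at least $1/8$, so $\mathbb E_0n_u\le R\sqrt{mT}/2$. Because $T\ge R^2D^{3p/2-2}\ge R^2m^{3-4/p}$, this gives

$$m^{-2/p}\,\mathbb E_0n_u\le\frac T{2m}.$$

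Also $K^{-1}\sum_i\mathbb E_0n_i=T/(2m)$. Hence (S13) is at most $1/128$, and (∗) gives

$$\mathcal R(s,D)\ge\frac{\gamma T}8=\frac{R\sqrt{mT}}{64}.$$

### Part (c)

Here $\kappa=D^{p/2}$. Choose $k=1$, $K=m=\lfloor W\rfloor$ and $\gamma=R^2K/(16A)$. Since $A\ge R^2D^{p-1}\ge R^2K^{2-2/p}$, we have $\gamma\le K^{2/p-1}/16\le1/16$.

In rounds of type 1, offer also the context $2\gamma e_0$, whose mean reward is $\gamma/2$. This is possible because $N\ge K+1$. It does not affect the verification of A1 and A3, the identity (S13), or the derivation of (∗).

The instance $\omega=0$ belongs to $\mathcal C(1,4)$, so its expected regret is at most $A$. In that instance a pull of $e_{1,i}$ costs $\gamma/2$ and a pull of $u$ costs $1/4$. Hence $\sum_i\mathbb E_0n_i\le2A/\gamma$ and $\mathbb E_0n_u\le4A$. So (S13) is at most

$$\frac{\gamma A}{R^2K}\big(1+2\gamma K^{1-2/p}\big)\le\frac18.$$

Each miss in (∗) costs at least $\gamma/2$. Therefore

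$$\mathcal R(s,D)\ge\frac{\gamma T}{16}=\frac{R^2KT}{256A}\ge\frac{R^2\kappa T}{CA}.$$

### Part (b)

Let $K=\lfloor D/16\rfloor\ge4$ and let the errors be zero. With probability $1/2$, all arms have context $e_0$. Otherwise arm 1 has context $e_0$, and the other arms share a context drawn uniformly from $\{\pm e_1,\dots,\pm e_K\}$.

Put $\beta^i=e_0/4+e_i/2$ for $1\le i\le K$. We may take $\lambda_0=1/2$ and $\lambda_i=1/(8K)$. Since $2+8K\le D$, each of these instances belongs to $\mathcal C(2,D)$.

Let $T_i$ count the rounds in which $+e_i$ is offered. It is binomial with mean $T/(4K)\ge64K$. By Chebyshev's inequality, $\mathbb P(T_i<K)\le1/(16K)$. So with probability at least $15/16$, all $T_i\ge K$.

Fix such a context sequence and fix the learner's seeds. Consider the reference run with $\beta=e_0/4$. The run under $\beta^i$ agrees with it until $\pm e_i$ is first pulled. There are two cases.

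- If $i$ is the $r$-th distinct index in $\{1,\dots,K\}$ pulled in the reference run, the regret under $\beta^i$ is at least $(r-1)/4$.
- If $\pm e_i$ is never pulled in the reference run, the regret under $\beta^i$ is at least $T_i/4\ge K/4$.

The regret averaged over $i$ is therefore at least $(K-1)/8$. Taking expectations gives

$$\mathcal R(s,D)\ge\frac{15(K-1)}{128}\ge\frac DC.\qquad∎$$
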